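# Monopoly Pricing of a Product Line with Limited Demand Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist who knows only that the willingness-to-pay for its one product lies in $[a,b]$ can secure the fraction $1/(1+\ln(b/a))$ of the full-information revenue, and no more. We solve this problem for any finite line of products or bundles, each with its own known range. We assume ample capacity, risk-neutral customers with quasi-linear utility, and at least one positive lower bound. We do not assume additive valuations. The optimal competitive ratio over all selling mechanisms is given by the root of one scalar equation. We find the following: a) Price skimming with a two-part tariff is optimal. b) With continuous valuations, the ratio previously known for additive customers can be guaranteed for all customers whose bundle values lie in the same ranges. And c) with continuous valuations, bounds on differences between product values, such as those revealed by a customer's past choices, improve the ratio only through the ranges they imply.

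## 1 Introduction

A firm that enters a new market usually knows little about demand, and it usually sells more than one thing. It may offer several versions, several pack sizes, or bundles of items. A price cut on one offering then draws customers away from the others, so the hedge against unknown demand cannot be designed one product at a time. This paper finds the best hedge under the competitive ratio criterion, which compares the firm's revenue with that of a seller who knows the distribution of willingness-to-pay (WtP).

As an example, take a firm with a basic and a premium product. Each customer buys at most one. The WtP lies between 1 and 1.5 for the first and between 1 and 6 for the second. How should the two prices move over the season? Is the basic product a threat to premium revenue, or is it insurance?

For one product the answer is due to Eren and Maglaras (2010). Their Theorem 2.1 shows that if the WtP lies on a grid $p_1<\dots<p_K$, then price skimming is optimal and the ratio is $(K-\sum_{k<K}p_k/p_{k+1})^{-1}$. This tends to $1/(1+\ln(p_K/p_1))$ as the grid is refined. Ball and Queyranne (2009) obtain a similar expression for booking control, and Bergemann and Schlag (2008) treat the regret criterion. In the example, the best policy that charges a common price for both products guarantees 35.8%. The optimal policy guarantees 49.8%.

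Later work on one product adds sales data (Allouah et al. 2023, Bahamou et al. 2024) or competing buyers (Anunrojwong et al. 2023, Anunrojwong 2027). Bergemann et al. (2025) obtain optimal ratios for nonlinear pricing with a scalar type and power costs. For several items, Koçyiğit et al. (2022) solve the regret problem for additive customers with a range for each item. The closest result to ours is that of Wang (2024), who finds the optimal competitive ratio in this additive model. That paper also treats ranges for the bundles of a partition, and identifies sets on which randomized pure bundling is optimal. With additive values and separate prices, the purchase of one item does not affect the demand for another. To our knowledge, the optimal ratio was not known for substitutes or complements with general ranges.

Our contributions are as follows. 1) We find the optimal ratio and an optimal policy for any number of products with arbitrary ranges, at least one of which has a positive lower end (Theorem 2.1). Optimality is over all mechanisms, including menus of lotteries. The theorem covers continuous valuations and a discrete version, whose one-product case is the theorem of Eren and Maglaras. 2) For continuous valuations, we show that the optimal ratio of Wang's model survives when additivity is dropped, and that several other restrictions on preferences are also of no help (Proposition 3.1). 3) Again for continuous valuations, we solve the problem under three kinds of joint information: bounds on differences of values (Theorem 3.1), joint lower bounds, and, for additive customers, bounds on overlapping bundles whose upper bounds are submodular (Theorem 3.2).

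Two features of the solution deserve mention. First, every price is a common fraction of the product's highest possible value, plus a common fee. The fee is the surplus that the lowest possible customer would otherwise keep. Second, the hardest markets are homogeneous, as with one product, and their valuations are concave transformations of the upper bounds. These valuations come from cutting the product line into horizontal layers, which then behave like the items of an additive problem.

Several tools are borrowed. Collecting surplus through a fixed fee goes back to Oi (1971). The revenue from randomly scaling a price list is a difference of customer surpluses; Chawla et al. (2019) use this identity to prove approximation bounds, and Balcan et al. (2008) use a related argument. The multipliers in Lemma 2.1 adapt the Markov chain construction of Carroll (2017). Comonotone worst cases, like the one in Theorem 3.1, appear for additive customers in Koçyiğit et al. (2022) and Wang (2024). What we add is the choice of tariff and the layered valuations that show it to be exactly optimal.

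We do not treat limited capacity, or aggregate sales data from a heterogeneous market. For joint information other than the kinds listed above, we prove a guarantee but not its optimality.

Section 2 solves the problem with range information alone. Section 3 studies additional information and gives numerical results.

## 2 Dynamic Pricing with Range Information

### 2.1 Problem formulation

A firm with ample capacity sells products $1,\dots,m$ over a horizon of length one. Customers arrive at a constant rate and choose at most one product on arrival. This loses no generality, since each bundle or pack size can be listed as a product. A customer with WtP vector $v\in\mathbb R^m$ who buys product $j$ at price $p_j$ obtains $v_j-p_j$. An indifferent customer takes the more expensive option. Option $0$ is no purchase, with $v_0=0$, and we write $W(v)=\max_{0\le j\le m}v_j$.

The firm knows only a set $V$ that contains all WtP vectors, with $W>0$ on $V$. A *pricing policy* is a probability distribution over price lists, read either as shares of the horizon or as a randomization. More generally, a *mechanism* gives each $v\in V$ a lottery $x(v)\in\mathbb R^m_+$ with $\sum_jx_j(v)\le1$ and charges an expected payment $P(v)$. Customers are risk neutral, and their surplus $u(v)=x(v)\cdot v-P(v)$ must satisfy

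$$u(v)\ge0,\qquad u(v')-u(v)\ge x(v)\cdot(v'-v)\qquad\text{for all }v,v'\in V.\tag{1}$$

These are the participation and incentive constraints. Every pricing policy induces a mechanism.

For a finitely supported distribution $F$ on $V$, let $R^*(F)$ be the optimal expected revenue when $F$ is known. The competitive ratio is

$$c(V)=\sup_{(x,P)}\ \inf_F\frac{\mathbb E_FP(v)}{R^*(F)}=\sup_{(x,P)}\ \inf_{v\in V}\frac{P(v)}{W(v)}.$$

The second equality holds because $R^*(F)\le\mathbb E_FW(v)$, with equality for point masses. Restricting a mechanism shows that $c(V)\le c(V')$ whenever $V'\subseteq V$.

In this section the firm knows ranges $a_j\le v_j\le b_j$. We assume $b\ge0$ and $\max_ja_j>0$, and put $a_0=b_0=0$ and $B=\max_jb_j$. Some $a_j$ may be negative, so values may be measured net of production costs. For $\theta\in[0,1]$ define

$$U(v,\theta)=\max_{0\le j\le m}\,(v_j-\theta b_j),\qquad E(\theta)=U(a,\theta).$$

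Thus $U(v,\theta)$ is the customer's surplus at the prices $\theta b$. It is convex and piecewise linear in $\theta$, and $U(v,1)=0$. Its kinks are the price levels at which the customer changes options.

To cover discrete and continuous valuations together, let $\Theta$ be either $(0,1]$ or a finite subset of $(0,1]$ that contains $1$. Define

$$V_\Theta=\{v:\ a\le v\le b,\ \text{all kinks of }U(v,\cdot)\text{ in }(0,1)\text{ belong to }\Theta\},$$

and assume $a\in V_\Theta$. If $\Theta=(0,1]$, then $V_\Theta$ is the whole box $[a,b]$. If $m=1$, $[a,b]=[p_1,p_K]$ and $\Theta=\{p_k/p_K\}$, then $V_\Theta$ is the grid $\{p_1,\dots,p_K\}$. Finally, let $\lceil s\rceil$ be the smallest element of $\Theta$ that is at least $s$, and let

$$H(t)=\int_t^1\frac{ds}{\lceil s\rceil}.$$

### 2.2 Characterization of the optimal policy

The firm lowers the price level $\theta$ from $1$ until it reaches a cutoff $r$. Stopping at $r$ leaves at most $rB$ of a customer's value unaccounted for, and the fees must make up for this amount. Accordingly, let $r\in[0,1)$ solve

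$$rB=\int_r^1\frac{E(\lceil s\rceil)}{\lceil s\rceil}\,ds.\tag{2}$$

The left side increases strictly from $0$. The right side is nonnegative, continuous and nonincreasing, and vanishes at $r=1$. Hence the root exists and is unique. If $\Theta=(0,1]$, the right side diverges as $r\downarrow0$ because $E(0)>0$, so $r>0$.

**Theorem 2.1** *Suppose that $b\ge0$, $\max_ja_j>0$ and $a\in V_\Theta$, and let $r$ solve (2). The competitive ratio is*

$$c^*=c(V_\Theta)=1/H(r).$$

*The following pricing policy is optimal among all mechanisms: draw $s\in(r,1]$ with density $c^*/\lceil s\rceil$, set $\theta=\lceil s\rceil$, and charge*

$$p_j(\theta)=\theta b_j+E(\theta),\qquad j=1,\dots,m.\tag{3}$$

*In particular, for continuous valuations,*

$$c([a,b])=\frac1{\ln(1/r)},\qquad\text{where}\qquad r\max_jb_j=\int_r^1\max_j\Big(\frac{a_j}{\theta}-b_j\Big)^+d\theta.\tag{4}$$

**Proof:** We first compute the revenue of the policy. Fix $v\in V_\Theta$. Let $\sigma(v,\theta)$ be the largest $b_j$ among the options that attain $U(v,\theta)$. Then $-\sigma(v,\theta)$ is the left derivative of $U(v,\cdot)$ at $\theta$, and the definition of $V_\Theta$ gives $\sigma(v,\lceil s\rceil)=\sigma(v,s)$ for $s\in(0,1]$.

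At the prices (3) the customer pays $\theta\sigma(v,\theta)+E(\theta)$. This is immediate if $E(\theta)=0$. If $E(\theta)>0$, then $U(v,\theta)\ge E(\theta)>0$ because $v\ge a$. The options attaining $U(v,\theta)$ are then actual products, and they leave a nonnegative surplus after the fee, so the most expensive of them is bought. By (2) and $U(v,1)=0$,

$$P(v)=c^*\int_r^1\Big[\sigma(v,s)+\frac{E(\lceil s\rceil)}{\lceil s\rceil}\Big]ds=c^*\big[U(v,r)+rB\big]\ge c^*W(v).\tag{5}$$

The last step holds because $U(v,r)\ge v_j-rB$ for every $j$.

For the converse we use the following lemma, whose proof is in the appendix.

**Lemma 2.1** *Let the vectors $y^1,\dots,y^L\in\mathbb R^m_+$ attain their largest entries $\Delta_1,\dots,\Delta_L$ at a common product. Let $\tau_1\ge\dots\ge\tau_L\ge r$ be points of $\Theta$ such that*

$$\sum_\ell\Delta_\ell=B,\qquad E(\theta)=\sum_\ell\Delta_\ell(\tau_\ell-\theta)^+\quad\text{for all }\theta\in\Theta\cap[r,1].\tag{6}$$

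*Then*

$$\sum_\ell\Delta_\ell\tau_\ell\big(1+H(\tau_\ell)\big)=H(r)\sum_\ell\Delta_\ell\tau_\ell.\tag{7}$$

*Moreover, $c(V)\le1/H(r)$ for every set $V$ that contains $v(d)=\sum_\ell d_\ell y^\ell$ for all $d$ in*

$$D=\{d\in\Theta^L:\ d_1\ge\dots\ge d_L,\ d\ge\tau\}.$$

It remains to construct such layers $y^\ell$ with $v(d)\in V_\Theta$ for all $d\in D$. Let $1=\tau_1>\dots>\tau_L=\lceil r\rceil$ list the points $1$ and $\lceil r\rceil$ and the kinks of $E$ between them. All of these belong to $\Theta$. For $\ell<L$ let $-\beta_\ell$ be the slope of $E$ on $(\tau_{\ell+1},\tau_\ell)$, and put $\beta_0=0$ and $\beta_L=B$. The sequence $\beta_\ell$ is nondecreasing, and each term is one of $b_0,\dots,b_m$. Set

$$\Delta_\ell=\beta_\ell-\beta_{\ell-1},\qquad y^\ell_j=\min(b_j,\beta_\ell)-\min(b_j,\beta_{\ell-1}).\tag{8}$$

Each $y^\ell$ attains its largest entry $\Delta_\ell$ at any product with $b_j=B$. Condition (6) holds, since the two functions in it vanish at $1$ and have the same slopes on $[\lceil r\rceil,1]$.

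Fix $d\in D$. Let $\psi_d$ be the continuous function on $[0,B]$ with $\psi_d(0)=0$ and slope $d_\ell$ on $[\beta_{\ell-1},\beta_\ell]$. It is increasing and concave, and $v_j(d)=\psi_d(b_j)$. We check the three conditions that define $V_\Theta$.

First, $v(d)\le b$, because the slopes are at most one. Second, if $b_j\in[\beta_{\ell-1},\beta_\ell]$, then

$$v_j(d)\ge\psi_\tau(b_j)=\tau_\ell b_j+\sum_{i<\ell}\Delta_i(\tau_i-\tau_\ell)=\tau_\ell b_j+E(\tau_\ell)\ge a_j.$$

Third, every $\beta_\ell$ is among $b_0,\dots,b_m$, so

$$U(v(d),\theta)=\max_{0\le t\le B}\big(\psi_d(t)-\theta t\big)=\sum_\ell\Delta_\ell(d_\ell-\theta)^+,$$

and the kinks of this function belong to $\Theta$. Hence $v(d)\in V_\Theta$, and Lemma 2.1 gives $c(V_\Theta)\le1/H(r)$. $\square$

For one product on the grid $p_1<\dots<p_K$, the fee $E$ vanishes on $\Theta$, so $r=0$. Then $H(0)=K-\sum_{k<K}p_k/p_{k+1}$. The policy spends the time $c^*$ at $p_1$ and the time $c^*(p_k-p_{k-1})/p_k$ at $p_k$ for $k\ge2$. This is Theorem 2.1 of Eren and Maglaras (2010).

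The policy can be run with markdowns only. Let $\theta$ fall over time, and withdraw product $j$ once $b_j<\sigma(a,\theta)$. Since $\sigma(a,\theta)$ can only rise as $\theta$ falls, a withdrawn product never returns. While product $j$ is offered, $p_j(\theta)$ has left slope $b_j-\sigma(a,\theta)\ge0$, so its price never rises. No revenue is lost. Indeed, once anything has been withdrawn, the product that defines $\sigma(a,\theta)$ is on sale at its own lower bound, so every customer buys, and every remaining product costs more than every withdrawn one. The firm thus marks its line down and discontinues it from the bottom.

The next result shows how much the ratio can vary when the overall uncertainty is held fixed. Let $\omega$ be the Lambert function, defined for $t\ge0$ by $\omega(t)e^{\omega(t)}=t$.

**Proposition 2.1** *Let $A=\max_ja_j$ and $h=B/A$. Then*

$$\frac1{1+\ln h}\le c([a,b])\le\frac1{1+\omega((h-1)/e)},$$

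*and for every $h\ge1$ both bounds are attained with two products.*

**Proof:** Consider two products with ranges $[A,\gamma]$ and $[A,B]$, where $A\le\gamma\le B$. Then $E(\theta)=(A-\theta\gamma)^+$, and (4) becomes $rB=A\ln(A/(\gamma r))-A+r\gamma$. The number $t=r(B-\gamma)/A$ therefore satisfies $te^t=(B-\gamma)/(e\gamma)$, which gives

$$\ln\frac1r=1+\ln\frac\gamma A+\omega\Big(\frac{B-\gamma}{e\gamma}\Big).\tag{9}$$

The choices $\gamma=B$ and $\gamma=A$ yield the two stated values. For a general line, $(A-\theta B)^+\le E(\theta)\le A(1-\theta)$, and for fixed $B$ the root of (2) is nondecreasing in $E$. $\square$

The upper value is the optimal ratio for one-way trading found by El-Yaniv et al. (2001). A product of known value plays the role of the trader's option to sell at the floor rate.

## 3 The Effect of Additional Information

A firm may know more than one range per product. We consider restrictions on preferences, past purchases, and joint bounds. Throughout this section valuations are continuous, so $\Theta=(0,1]$ and $H(t)=\ln(1/t)$.

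### 3.1 Restrictions on preferences

Let the products be the nonempty bundles $S$ of $n$ items, so that $v$, $a$ and $b$ are set functions. A vector $z\in\mathbb R^n_+$ defines the additive valuation $z(S)=\sum_{i\in S}z_i$ and the unit-demand valuation $\max_{i\in S}z_i$.

**Proposition 3.1** *In each of the following cases, $c(\mathcal C\cap[a,b])=c([a,b])$.*

*a) $\mathcal C$ consists of all nondecreasing valuations, or of those that are also subadditive, or submodular, or unit-demand; and $b\in\mathcal C$.*

*b) $\mathcal C$ consists of the additive valuations, and $a,b\in\mathcal C$.*

**Proof:** It suffices to find layers as in Lemma 2.1 for which every $v(d)$ lies in $\mathcal C\cap[a,b]$.

For a), use (8). Then $v(d)=\psi_d\circ b$, where $\psi_d$, continued as a constant beyond $B$, is concave and nondecreasing with $\psi_d(0)=0$. Such a function preserves order, commutes with maxima and is subadditive. This settles all classes except the submodular one. If $b$ is submodular, $S\subseteq T$ and $i\notin T$, then $b(S)\le b(T)$, and adding $i$ raises $b(S)$ by at least as much as it raises $b(T)$. By concavity and monotonicity, the increments of $\psi_d\circ b$ are ordered in the same way.

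For b), let $a$ and $b$ have item values $\underline z_i$ and $\bar z_i$. Take one layer for each item with $\bar z_i>0$, namely $y^i_S=\bar z_i\mathbf 1\{i\in S\}$, and put $\tau_i=\max(\underline z_i/\bar z_i,\,r)$. Order the layers by decreasing $\tau_i$. All of them are largest at the grand bundle, and (6) holds because $E(\theta)=\sum_i(\underline z_i-\theta\bar z_i)^+$. Each $v(d)$ is additive, with item values $d_i\bar z_i\in[\underline z_i,\bar z_i]$. $\square$

The additive problem in b) is the one solved by Wang (2024), so its value is not new. The new conclusion is that this value can be guaranteed without additivity. The policy (3) attains it for every customer with $\underline z(S)\le v(S)\le\bar z(S)$ for all $S$, whatever the pattern of substitution or complementarity.

### 3.2 Past purchases

Suppose that a customer with fixed valuations once chose option $i$ at the prices $p$, where $p_0=0$. The firm then knows that $v_j-v_i\le p_j-p_i$ for every option $j$ that was on offer. Chen et al. (2023) use such polyhedra to maximize worst-case revenue. Known rankings of products, and ranges for the value of an upgrade, give inequalities of the same form. We now find the competitive ratio for a customer, or a segment, described by such inequalities.

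**Theorem 3.1** *Let $V$ be a nonempty bounded set defined by upper bounds on some of the differences $v_j-v_i$, $0\le i,j\le m$, where $v_0=0$. Put $a_j=\min_Vv_j$ and $b_j=\max_Vv_j$, and suppose that $b\ge0$ and $\max_ja_j>0$. Then $c(V)$ is given by (4), and the policy of Theorem 2.1 is optimal.*

**Proof:** Since $V\subseteq[a,b]$, only the upper bound needs proof. The valuations $v(d)$ may lie outside $V$, so we project a path of them into $V$.

Let $g_{ij}=\max_V(v_j-v_i)$. Then $g_{jj}=0$ and $g_{ik}\le g_{ij}+g_{jk}$, and $V$ is defined by $v_0=0$ and $v_j-v_i\le g_{ij}$. Also $g_{0j}=b_j$ and $g_{i0}=-a_i$, so $g_{ij}\ge b_j-b_i$.

Take the layers (8). For $q\in(0,1]$ let $d_\ell(q)=\min(1,\tau_\ell/q)$, and let $d_\ell(0)=1$. Then $d(q)\in D$. For $0\le j\le m$ define

$$w_j(q)=\psi_{d(q)}(b_j),\qquad \hat v_j(q)=\min_{0\le i\le m}\big(w_i(q)+g_{ij}\big).$$

The triangle inequality gives $\hat v_j-\hat v_i\le g_{ij}$. Since $w\ge a$ and $w_0=0$, we have $\hat v_0=\min_i(w_i-a_i)=0$. Hence $\hat v(q)\in V$.

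If $g_{ij}\ge0$, then $w_j-w_i\le(b_j-b_i)^+\le g_{ij}$, because $\psi_{d(q)}$ is increasing with slopes at most one. Such an index $i$ does no better than $i=j$ in the minimum. This has two consequences. First, the minimum is always attained at an index with $g_{ij}\le0$. Second, if $b_j=B$, then all $g_{ij}$ are nonnegative and $\hat v_j=w_j$. As $\hat v\le w$, it follows that

$$W(\hat v(q))=\sum_\ell\Delta_\ell d_\ell(q).\tag{10}$$

Let $Z(q)=\sum_\ell\Delta_\ell\min(q,\tau_\ell)$. Given $j$ and $q>q'$, choose $i$ with $g_{ij}\le0$ that attains the minimum at $q'$. Since $qw_i(q)=\sum_\ell y_i^\ell\min(q,\tau_\ell)$ and $y^\ell_i\le\Delta_\ell$,

$$q\hat v_j(q)-q'\hat v_j(q')\le qw_i(q)-q'w_i(q')+(q-q')g_{ij}\le Z(q)-Z(q').\tag{11}$$

Now take a mechanism with $P\ge cW$ on $V$. For $k=0,\dots,N$ put $q_k=1-k/N$, $v^k=\hat v(q_k)$ and $x^k=x(v^k)$. Summation by parts and (1) give

$$\frac1N\sum_{k<N}u(v^k)=u(v^0)+\sum_{k<N}q_{k+1}\big[u(v^{k+1})-u(v^k)\big]\ge\sum_{k<N}q_{k+1}\,x^k\cdot(v^{k+1}-v^k).$$

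Each $x^k$ is a lottery and $Z$ is nondecreasing, so (11) yields

$$\frac cN\sum_{k<N}W(v^k)\le\frac1N\sum_{k<N}P(v^k)\le\sum_{k<N}x^k\cdot(q_kv^k-q_{k+1}v^{k+1})\le Z(1).$$

Let $N\to\infty$. By (10), the left side tends to $c\sum_\ell\Delta_\ell\tau_\ell(1+\ln(1/\tau_\ell))$, which equals $c\ln(1/r)Z(1)$ by (7). Since $Z(1)>0$, we get $c\le1/\ln(1/r)$. $\square$

The bounds $a$ and $b$ are found by shortest-path computations in the graph of the given inequalities. They are all that the firm needs to retain from the purchase history.

### 3.3 Joint lower bounds and overlapping bundles

Some information does not single out a lowest customer. For instance, the firm may know that each customer values at least one product highly, without knowing which. In this case we let the firm collect the fee before the price level is drawn.

Let $V$ be nonempty and compact with $W>0$ on $V$. Let $b\ge0$ satisfy $v\le b$ for all $v\in V$, and define $U$ and $B$ from $b$ as before. Let $r\in(0,1)$ solve

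$$rB=\min_{v\in V}\int_r^1\frac{U(v,\theta)}\theta\,d\theta.\tag{12}$$

The root exists and is unique by the argument given for (2), since $U(v,\theta)\ge\min_VW-\theta B$.

**Theorem 3.2** *Let $V$, $b$ and $r$ be as above, and put $c=1/\ln(1/r)$. Consider the mechanism that charges the access fee $crB$, then draws $\theta\in[r,1]$ with density $c/\theta$ and sells at the prices $\theta b$. It guarantees the ratio $c$. It is optimal, so that $c(V)=c$, in each of the following cases.*

*a) Whenever $v\in V$ and $v\le v'\le b$, also $v'\in V$.*

*b) The products are the bundles of $n$ items, $b$ is nondecreasing and submodular, $V$ consists of additive valuations, and the condition in a) holds for all additive $v'$.*

**Proof:** A customer's expected surplus before the fee is $c\int_r^1U(v,\theta)\,d\theta/\theta$. By (12) it covers the fee, so everyone takes part. As in (5), the payment is $c[U(v,r)+rB]\ge cW(v)$.

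Let $z$ attain the minimum in (12). In case a), $V$ contains the box $[z,b]$, and equation (4) for this box has the same root $r$. Theorem 2.1 gives $c(V)\le c$.

In case b), let $I=\{i:z_i>0\}$. We use the following theorem of Fujishige (1980). For a nondecreasing submodular function $b$ with $b(\emptyset)=0$ and positive weights $(z_i)_{i\in I}$, there is a vector $\bar z\in\mathbb R_+^I$ such that $\bar z(S)\le b(S)$ for all $S\subseteq I$, with equality for every set of the form $\{i\in I:\bar z_i\le tz_i\}$.

Set $\bar z_i=0$ outside $I$, and then raise coordinates until $\bar z$ is maximal subject to $\bar z(S)\le b(S)$ for all bundles $S$. The coordinates in $I$ do not move, because $\bar z(I)=b(I)$. Every maximal vector of a polymatroid is a base, so now $\sum_i\bar z_i=B$. For $\theta\in(0,1]$ we claim that

$$U(z,\theta)=\max_S\big[z(S)-\theta b(S)\big]=\sum_i(z_i-\theta\bar z_i)^+.$$

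The inequality "$\le$" follows from $\bar z(S)\le b(S)$, and the set $S=\{i\in I:\bar z_i\le z_i/\theta\}$ gives equality. Taking $\theta=1$ shows that $z\le\bar z$. Thus $V$ contains every additive valuation with item values between $z$ and $\bar z$. For these ranges the largest upper bound is $B$ and the fee function is $U(z,\cdot)$, so (4) again has the root $r$. Proposition 3.1 b) gives $c(V)\le c$. $\square$

Case b) covers additive customers who are known to satisfy $a(S)\le v(S)\le b(S)$ for all bundles. The upper bounds must be nondecreasing and submodular. The lower bounds can be arbitrary, provided that they are feasible and one of them is positive. In particular, the bundles about which the firm has information may overlap.

### 3.4 Discussion and numerical results

Table 1 evaluates (9) for a basic product with range $[1,\gamma]$ and a premium product with range $[1,h]$. The comparison is with the best policy that charges a common price for both. Under such a policy a customer acts as a one-product buyer with value $W(v)\in[1,h]$, so its ratio is $1/(1+\ln h)$.

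*Table 1: Competitive ratios with a common price and with the optimal policy.*

| $h$ | Common price | Optimal, $\gamma=1.5$ | Gain | Optimal, $\gamma=1$ | Gain |
|---|---|---|---|---|---|
| 2 | 0.591 | 0.660 | 12% | 0.782 | 32% |
| 6 | 0.358 | 0.498 | 39% | 0.551 | 54% |
| 10 | 0.303 | 0.439 | 45% | 0.476 | 57% |

The gains arise even though the range of $W(v)$ is the same across each row. A customer who refuses a high premium price may still buy the basic product, so high premium prices become less risky. For $\gamma=1$ and $h=6$, the firm holds the basic price at 1 and lowers the premium price from 6 to about 1.81. With the premium product alone, it would have to spend 36% of the horizon at the price 1. A basic product of well-understood value therefore serves as insurance.

## 4 Appendix

**Proof of Lemma 2.1:** We begin with (7). For $\tau\in\Theta$ we have $\lceil s\rceil\le\tau$ if and only if $s\le\tau$. Hence, if $\tau\ge r$,

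$$\int_r^1\frac{(\tau-\lceil s\rceil)^+}{\lceil s\rceil}\,ds=\tau\big(H(r)-H(\tau)\big)-(\tau-r).$$

Put $\tau=\tau_\ell$, multiply by $\Delta_\ell$ and sum over $\ell$. By (2) and (6) the left side becomes $rB$. The right side becomes $\sum_\ell\Delta_\ell\tau_\ell(H(r)-H(\tau_\ell)-1)+rB$. This proves (7).

Now take a mechanism with $P\ge cW$ on $V$. Since $\sum_\ell\Delta_\ell\tau_\ell>0$, it suffices by (7) to show that

$$c\sum_\ell\Delta_\ell\tau_\ell\big(1+H(\tau_\ell)\big)\le\sum_\ell\Delta_\ell\tau_\ell.\tag{13}$$

Suppose first that $\Theta$ is finite. For $\theta\in\Theta$ with $\theta<1$, let $\theta'$ be the next larger point of $\Theta$, and put $\lambda_\theta=\theta/(\theta'-\theta)$. For $d\in D$, obtain $d^\theta$ by raising every entry equal to $\theta$ to $\theta'$. This preserves the order of the entries, so $d^\theta\in D$. For a function $f$ on $D$ write

$$\mathcal Lf(d)=\sum_{\theta\in\Theta,\ \theta<1}\lambda_\theta\big[f(d^\theta)-f(d)\big].$$

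The choice of $\lambda_\theta$ gives

$$\mathcal Lv(d)=\sum_{\ell:\,d_\ell<1}d_\ell y^\ell=v(d)-\sum_{\ell:\,d_\ell=1}y^\ell.$$

Write $u(d)$ and $x(d)$ for the surplus and the lottery of the customer $v(d)$. We have $x(d)\cdot y^\ell\le\Delta_\ell$. Also $W(v(d))=\sum_\ell\Delta_\ell d_\ell$, because the layers are largest at a common product. Multiply the incentive constraint (1) for the pair $v(d),v(d^\theta)$ by $\lambda_\theta$ and sum over $\theta$. This gives

$$\mathcal Lu(d)\ge x(d)\cdot\mathcal Lv(d)\ge u(d)+c\sum_\ell\Delta_\ell d_\ell-\sum_{\ell:\,d_\ell=1}\Delta_\ell.\tag{14}$$

Next we find a function for which the two ends of (14) are equal. Let

$$G(\theta)=\theta\big(1-c-cH(\theta)\big),\qquad J(d)=\sum_\ell\Delta_\ell G(d_\ell).$$

Since $H(\theta)-H(\theta')=(\theta'-\theta)/\theta'$, we have $\lambda_\theta[G(\theta')-G(\theta)]=G(\theta)+c\theta$ for $\theta<1$. Also $G(1)+c=1$. Therefore

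$$\mathcal LJ(d)=\sum_{\ell:\,d_\ell<1}\Delta_\ell\big[G(d_\ell)+cd_\ell\big]=J(d)+c\sum_\ell\Delta_\ell d_\ell-\sum_{\ell:\,d_\ell=1}\Delta_\ell.$$

Subtracting this from (14) shows that $u-J\le\mathcal L(u-J)$ on $D$. At a maximizer of $u-J$ on the finite set $D$, the right side is nonpositive. Hence $u\le J$ on all of $D$. The participation constraint now gives $0\le u(\tau)\le J(\tau)$, which is (13).

Finally, let $\Theta=(0,1]$. The derivation of (13) did not use (2) or (6). It therefore applies to every finite grid that contains $1,\tau_1,\dots,\tau_L$, with $H$ computed on that grid. As the mesh tends to zero, these values of $H(\tau_\ell)$ tend to $\ln(1/\tau_\ell)$, and (13) follows. $\square$
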